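# Which layers can replace self-attention at every context length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are universal approximators of sequence-to-sequence functions, but which property of self-attention makes them so? We identify this property in the setting where one network must be accurate on all inputs of all lengths. The mixing layer may be any continuous function of a token and the empirical distribution of its context. We prove that universality is decided on sequences written with just **two letters**. Without a mask, a layer is universal if and only if each letter detects the other and the two letters together determine their frequencies. With a causal mask and under a mild Lipschitz assumption, exactly one more condition is needed: the response to frequency has no plateau. In both cases a fixed width and one hidden node per layer suffice. As a corollary, causal Transformers with positional encoding $1/i$ approximate exactly the functions that can be estimated from the current token and a random subsequence of bounded length. No regularity of the input sequences is assumed. Finally, we show that an unmasked layer that fails the test, but mixes tokens at all, fails only because of repeated tokens.

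## 1 Introduction

A Transformer (Vaswani et al., 2017) alternates token-wise feed-forward layers with self-attention layers, which move information between tokens. Many later architectures keep the first component and exchange the second for kernel attention, sigmoid attention, polynomial mixing or pooling.

Yun et al. (2020a) proved that Transformers approximate every continuous permutation equivariant function, and every continuous function once positional encodings are added. Their proof asks one thing of attention: that it compute a *contextual mapping*, which gives each token a value identifying both the token and its context. They therefore asked which other layers can do this, and tested several candidates experimentally.

Their theorem fixes the sequence length and measures error in $L^p$. This lets the proof discard sequences with repeated tokens. A language model, however, uses the same weights at many lengths, and its inputs are full of repetitions. Which layers remain universal when nothing is discarded and the length is unbounded? Can this be read off from the layer itself? Does a causal mask change the answer?

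We answer these questions for all layers that depend continuously on a token and the distribution of the tokens visible to it. The most repetitive sequences decide the matter. Apply the layer to a context with two letters, and record the output as a function of their relative frequency. Universality is equivalent to explicit conditions on this curve.

### 1.1 Summary of contributions

- We give necessary and sufficient conditions for a mixing layer to be universal over all lengths, without a mask (Theorem 2) and with a causal mask (Theorem 3). The two criteria differ. The first is strictly stronger than universality at every bounded length (Section 4.4).
- We characterize the functions that causal softmax Transformers approximate uniformly over all sequences (Corollary 4).
- We show that every layer that is not token-wise is universal on atomless contexts. If the layer is analytic, a bounded number of distinct tokens is enough (Theorem 5).

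### 1.2 Related works & notation

**Fixed length.** The theorem of Yun et al. (2020a) has been extended to sparse attention (Yun et al., 2020b), a single attention layer (Kajitsuka & Sato, 2024), efficient attention (Alberti et al., 2023) and polynomial mixers (Picard et al., 2026). De Feo (2026) treats uniform and Sobolev approximation. The closest general result is that of Cheng et al. (2025), who give a sufficient condition on an abstract mixing layer for $L^p$ universality. In these works the network depends on the length.

**Unbounded length.** Furuya et al. (2024) prove that unmasked softmax Transformers of fixed width are universal over all lengths. We use their notion of universality in the unmasked case. Their causal theorem, and the later one of Furuya et al. (2026), assume that the input varies regularly with time. Averaging is also known to suffice in several unmasked settings (De Bie et al., 2019; Lanthaler et al., 2023; Wen & Mishra, 2026). These are sufficiency theorems for particular layers. Ours is a criterion, in the spirit of the one that Leshno et al. (1993) found for activation functions.

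**Proof techniques.** Reducing approximation to separation is standard for graph networks (Azizian & Lelarge, 2021), as is comparing aggregators on multisets (Xu et al., 2019). Our types are a variant of probabilistic bisimulation (Desharnais et al., 2002). The width bound adapts the idea of computing in registers that are already in use (Ben-Or & Cleve, 1992; Buhrman et al., 2014). Limits of words, and their relation to sampling, were developed for finite alphabets by Hàn et al. (2021). We use two classical theorems.

- *Lattice Stone–Weierstrass theorem* (Kakutani, 1941). Let $S$ be a compact metric space. A closed linear subspace of $C(S)$ that contains the constants, is closed under ReLU and separates points is all of $C(S)$.
- *Lyapunov's theorem* (Lyapunov, 1940). For atomless finite measures $\mu,\nu$, the set of pairs $(\mu(E),\nu(E))$ is convex. Hence any measurable set can be split into finitely many parts in prescribed proportions, for both measures at once.

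**Notation.** Tokens lie in $Q=[0,1]^d$. For $X=(x_1,\dots,x_n)\in Q^n$, we write $X_{\le i}$ for a prefix and $\mu_X=\frac1n\sum_j\delta_{x_j}$. The space $\mathcal P(S)$ of Borel probability measures carries the weak topology, and $\varphi_\#\mu$ is the image of $\mu$ under $\varphi$. The letters $0$ and $1$ stand for the tokens $(0,\dots,0)$ and $(1,\dots,1)$.

## 2 Networks with a general token mixer

Fix $m\ge1$. A **mixer** is a real function $M(\alpha,z)$ of a compactly supported probability measure $\alpha$ on $\mathbb R^m$ and a point $z\in\mathbb R^m$. We require it to be continuous on $\mathcal P(B)\times B$ for each closed ball $B$. It is *token-wise* if it does not depend on $\alpha$. For example, a softmax head of size one is
$$M(\alpha,z)=\int y\,e^{zy}\,d\alpha(y)\Big/\int e^{zy}\,d\alpha(y).\tag{1}$$

Let $\mathcal M$ be a family of mixers, possibly a single fixed one. A vector-valued layer is treated as the family of its coordinates. A **network** of width $w$ is a finite composition of the following layers, acting on $z_1,\dots,z_n\in\mathbb R^w$:
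$$\mathrm{Mix}(Z)_i=z_i+u\,M\Big(\frac1{|J_i|}\sum_{j\in J_i}\delta_{Vz_j},\,Vz_i\Big),\qquad \mathrm{FF}(Z)_i=z_i+u\,\mathrm{ReLU}(v^Tz_i+b).$$
Each layer has its own $M\in\mathcal M$, $V\in\mathbb R^{m\times w}$, $u,v\in\mathbb R^w$ and $b\in\mathbb R$. In the *unmasked* setting, $J_i=\{1,\dots,n\}$ and the input is $x_i$ padded with zeros. In the *causal* setting, $J_i=\{1,\dots,i\}$ and the input is $(x_i,1/i)$ padded with zeros. The output consists of the last $d$ coordinates. As in Yun et al. (2020a), there is no layer normalization.

To treat all lengths at once, we place every pair of a context and a current token in one compact space $\Omega$. We call its points **sites**. Each site $s$ comes with the distribution $P_s\in\mathcal P(\Omega)$ of the sites visible from it.

**Unmasked sites.** Here $\Omega=\mathcal P(Q)\times Q$. Position $i$ of $X$ is the site $(\mu_X,x_i)$, and $P_{(\mu,x)}=\delta_\mu\otimes\mu$.

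**Causal sites.** A *limit word* is a probability measure $\omega$ on $[0,1]\times Q$ whose first marginal is Lebesgue measure. It records the distribution of tokens at each relative time. Let $\mathcal W$ be the space of limit words. For $t\in(0,1]$, the prefix $\omega^t\in\mathcal W$ is obtained by conditioning on $[0,t]\times Q$ and dividing time by $t$. A sequence $X\in Q^n$ defines $\omega_X$, the law of $(t,x_{\lceil nt\rceil})$ for uniform $t$. The space $\Omega\subset\mathcal W\times Q\times[0,1]$ consists of two kinds of sites.

- *Finite sites* $(\omega_X,x_n,1/n)$, which we identify with sequences $X$. Position $i$ of $X$ is the site $X_{\le i}$, and $P_X$ is uniform on the $n$ prefixes of $X$.
- *Limit sites* $(\omega,x,0)$, written $(\omega,x)$, for all $\omega\in\mathcal W$ and $x\in Q$. Here $P_{(\omega,x)}$ is the law of $(\omega^t,y)$ for $(t,y)\sim\omega$.

In both settings, a mixer acts on a continuous $g:\Omega\to\mathbb R^m$ by
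$$(\widehat Mg)(s)=M\big(g_\#P_s,\,g(s)\big).$$
On finite sequences this is exactly the operation in $\mathrm{Mix}$. The following claim is proved in Appendix A.

**Claim 1.** *In both settings, $\Omega$ is compact and metrizable, the sites of finite sequences are dense, and $s\mapsto P_s$ is continuous. Each $\widehat M$ is a continuous map $C(\Omega)^m\to C(\Omega)$. In particular, every network computes a continuous function on $\Omega$.*

We call $\mathcal M$ **universal** if every continuous $f:\Omega\to\mathbb R^d$ is a uniform limit of networks. By Claim 1, this says that one network reaches any given accuracy at every position of every finite sequence. It also follows that no larger target class is possible.

## 3 Two letters decide whether a mixer is universal

For $p\in[0,1]$, $M\in\mathcal M$ and $a,b\in\mathbb R^m$, define
$$\kappa_p(M,a,b)=M\big((1-p)\delta_a+p\,\delta_b,\ a\big).$$
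This is the response of a token $a$ when a fraction $p$ of its context equals $b$ and the rest equals $a$. We write $\kappa_p=\kappa_q$ if equality holds for all $M,a,b$. Note that $\kappa_0$ does not depend on $b$. Consider three conditions.

- **(D) Detection.** $\kappa_p\ne\kappa_0$ for every $p\in(0,1]$.
- **(C) Counting.** If $p\neq q$, then $\kappa_p\ne\kappa_q$ or $\kappa_{1-p}\ne\kappa_{1-q}$.
- **(N) No plateau.** The map $p\mapsto\kappa_p$ is not constant on any interval of positive length.

**Theorem 2.** *In the unmasked setting, $\mathcal M$ is universal if and only if (D) and (C) hold. In that case, width $d+\max\{d,m+1\}$ suffices.*

A causal mask prevents a token from consulting later ones, and this costs one more condition.

**Theorem 3.** *Suppose that $p\mapsto\kappa_p(M,a,b)$ is Lipschitz for each $M,a,b$. In the causal setting, $\mathcal M$ is universal if and only if (D), (C) and (N) hold. In that case, width $d+1+\max\{d,m+1\}$ suffices.*

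When a required condition fails, the proofs show that networks of arbitrary width cannot even approximate the mean of the visible tokens.

The causal target class has a description that does not mention limit words. Let $f:\bigcup_nQ^n\to\mathbb R^d$ be continuous at each length. Call $f$ **estimable** if for every $\epsilon>0$ there are $k$ and a continuous $F:Q^k\times Q\to\mathbb R^d$ such that
$$\big\|f(X)-\mathbb E\,F(x_{j_1},\dots,x_{j_k};x_n)\big\|\le\epsilon\qquad\text{for all }n\ge k\text{ and }X\in Q^n,$$
where $j_1<\dots<j_k$ is a uniformly random $k$-subset of $\{1,\dots,n\}$.

**Corollary 4.** *Causal softmax Transformers with positional encoding $1/i$ approximate the map $X\mapsto(f(X_{\le i}))_{i\le n}$ uniformly over all sequences if and only if $f$ is estimable. One head of size one and one hidden node per layer suffice.*

Our last theorem concerns mixers that fail the test. Call $M$ *analytic* if $M(\alpha,z)=\rho\big(\int K(z,y)\,d\alpha(y)\big)$, where $K:\mathbb R^{2m}\to U$ and $\rho:U\to\mathbb R$ are real analytic and $U$ is an open convex subset of a Euclidean space.

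**Theorem 5.** *In the unmasked setting, suppose that some $M\in\mathcal M$ is not token-wise. Networks of width $d+\max\{d,m+1\}$ uniformly approximate every continuous $f:\mathcal K\times Q\to\mathbb R^d$, for compact $\mathcal K\subset\mathcal P(Q)$, in each of the following cases.*

1. *Every measure in $\mathcal K$ is atomless.*
2. *$M$ is analytic and every measure in $\mathcal K$ has at least $k_M$ support points, where the integer $k_M$ depends only on $M$.*

In the first case, continuity extends the accuracy to all finite sequences whose empirical distribution is close enough to $\mathcal K$. Corollary 4 and Theorem 5 are proved in Appendices B and C.

### 3.1 A key step: narrow networks implement the finest contextual mapping

Let $\mathcal A$ be the smallest closed linear subspace of $C(\Omega)$ that contains the constants and the input coordinates and is closed under ReLU and under every $\widehat M$. Choose a sequence $(g_k)$ dense in $\mathcal A$.

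**Definition 3.1 (Type).** The *type* of a site $s$ is $\tau(s)=(g_k(s))_{k\ge1}$. We write $\mathcal T=\tau(\Omega)$, and $\pi_s=\tau_\#P_s$ for the distribution of types visible from $s$.

The space $\mathcal T$ is compact and metrizable. The lattice Stone–Weierstrass theorem gives
$$\mathcal A=\{h\circ\tau: h\in C(\mathcal T)\}.\tag{2}$$
Since $\tau$ is a quotient map, these are exactly the continuous functions that are constant on sites of equal type. The current token is one of them, and so is $1/i$ in the causal setting.

**Proposition 6.** *For any $\mathcal M$, and any width at least that in Theorem 2 (unmasked) or Theorem 3 (causal), the uniform closure of the networks is $\mathcal A^d$. Hence $\mathcal M$ is universal if and only if $\tau$ is injective.*

An injective $\tau$ is the counterpart, over all lengths, of the contextual mapping of Yun et al. (2020a).

*Proof.* Every coordinate of every layer belongs to $\mathcal A$, whatever the width. This gives one inclusion.

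For the other, use only layers that leave the input coordinates unchanged. There are $k\ge\max\{d,m+1\}$ other coordinates, and their content is an element $r\in C(\Omega)^k$. Write $r\leadsto r'$ if compositions of such layers bring $r$ arbitrarily close to $r'$. Layers act continuously on $C(\Omega)^k$, so this relation is transitive.

Let $\mathcal S$ be the set of $g\in C(\Omega)$ such that $r\leadsto r+c\,g\,e_j$ for all $r$, all $c\in\mathbb R$ and all $j\le k$. It is a closed linear subspace. It contains the constants and the input coordinates, since these are nonnegative and can be added by one feed-forward layer.

Let $g\in\mathcal S^m$, and fix $r,c,j$. Choose $m$ coordinates other than $j$, with content $\tilde r$, and let $\Lambda>0$. Add $\Lambda g$ to these coordinates. Apply a mixing layer that reads them with the factor $1/\Lambda$ and writes to coordinate $j$. Then subtract $\Lambda g$. By transitivity,
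$$r\leadsto r+c\,\widehat M(g+\tilde r/\Lambda)\,e_j .$$
Letting $\Lambda\to\infty$ shows that $\widehat Mg\in\mathcal S$. The same argument with a feed-forward layer shows that $\mathcal S$ is closed under ReLU. Thus $\mathcal A\subset\mathcal S$. Starting from $r=0$, we can therefore approximate any element of $\mathcal A^d$ in the output coordinates. The last assertion follows from (2). ∎

The next lemma connects types to the two-letter response.

**Lemma 7.** *Let $\tau(s)=\tau(s')$, and let $\varphi:\mathcal T\to\mathbb R^m$ be Borel with finitely many values. Then for every $M\in\mathcal M$,*
$$M\big(\varphi_\#\pi_s,\varphi(\tau(s))\big)=M\big(\varphi_\#\pi_{s'},\varphi(\tau(s))\big).$$
*In particular, for every Borel $F\subset\mathcal T$ with $\tau(s)\notin F$,*
$$\kappa_{\pi_s(F)}=\kappa_{\pi_{s'}(F)}.\tag{3}$$

*Proof.* Choose uniformly bounded continuous $\varphi_k$ converging to $\varphi$ in $L^1(\pi_s+\pi_{s'}+\delta_{\tau(s)})$. By (2), $\widehat M(\varphi_k\circ\tau)$ belongs to $\mathcal A$, so it takes equal values at $s$ and $s'$. Pass to the limit using the continuity of $M$. For (3), let $\varphi$ equal $b$ on $F$ and $a$ elsewhere. ∎

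### 3.2 Proof of the universal approximation theorems (Theorems 2 and 3)

**Step 1. The conditions are necessary.** For $c\in\{0,1\}$, let $s_{p,c}$ be the site with token $c$ and context $(1-p)\delta_0+p\delta_1$. In the causal setting, the context is the product of this measure with Lebesgue measure, which we call a *stationary* word. In both settings,
$$\widehat Mg(s_{p,0})=\kappa_p\big(M,g(s_{p,0}),g(s_{p,1})\big),\qquad \widehat Mg(s_{p,1})=\kappa_{1-p}\big(M,g(s_{p,1}),g(s_{p,0})\big).$$

If (D) fails at $p$, the identity $g(s_{p,0})=g(s_{0,0})$ holds for the generators of $\mathcal A$ and is preserved by all its operations. It therefore holds on $\mathcal A$. If (C) fails at $p\ne q$, the same is true of the pair of identities $g(s_{p,c})=g(s_{q,c})$, $c\in\{0,1\}$.

Suppose that (N) fails in the causal setting, so that $\kappa$ is constant on some $[p,q]$ with $0<p<q$. Let $\omega$ agree with the stationary word of frequency $q$ until time $p/q$, and contain only the letter $0$ afterwards. From a site $(\omega^t,0)$, one sees only sites of the same form and the site $s_{q,1}$. The latter has mass $\min\{q,p/t\}\in[p,q]$. Hence $\widehat M$ preserves the property of being constant on $\{(\omega^t,0):0<t\le1\}$, and all of $\mathcal A$ has this property.

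In each case, two sites of equal type have contexts with different means. So the mean cannot be approximated.

**Step 2. Sufficiency without a mask.** Suppose $\tau(\mu,x)=\tau(\nu,x)$ with $\mu\ne\nu$. Choose a Borel set $E\not\ni x$ whose masses differ, say $p=\mu(E)>q=\nu(E)$. Applying (3) to the types whose token lies in $E$ gives $\kappa_p=\kappa_q$.

If $\tau(\mu,y)=\tau(\nu,y)$ for some $y\in E$, the same argument at $y$, with the set $Q\setminus E$, gives $\kappa_{1-p}=\kappa_{1-q}$. This contradicts (C).

Otherwise, let $F=\{\tau(\mu,y):y\in E\}$. It is Borel because $y\mapsto\tau(\mu,y)$ is a homeomorphism onto a compact set. It does not contain $\tau(\mu,x)$. Its masses under $\pi_{(\mu,x)}$ and $\pi_{(\nu,x)}$ are $p$ and $0$, so (3) contradicts (D). Thus $\tau$ is injective, and Theorem 2 follows.

The remaining steps concern the causal setting, under the Lipschitz assumption and (D), (C), (N).

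**Step 3. Finite sites are determined by their types.** The type determines the length and the last token. We use induction on the length $n$, the case $n=1$ being immediate. If $X\ne X'$ have length $n\geq2$ and equal type, their prefixes of length $n-1$ differ, and so have different types. The set $F=\{\tau(X_{\le n-1})\}$ then has mass $1/n$ under $\pi_X$ and mass $0$ under $\pi_{X'}$. By (3), this contradicts (D).

**Step 4. The type of a limit site determines $\pi_s$.** Call a limit site *binary* if its token and its word use only the letters $0$ and $1$. The following result, proved in Section 4, is the main part of the argument.

**Proposition 8.** *Two binary limit sites of equal type contain the letter $1$ with the same frequency.*

For Borel $h:\mathcal T\to[0,1]$, let $\bar h(\omega,x)\in Q$ be the token with all coordinates equal to $h(\tau(\omega,x))$. Relabel limit sites by
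$$R_h(\omega,x)=\big(R_h\omega,\ \bar h(\omega,x)\big),$$
where $R_h\omega$ is the law of $(t,\bar h(\omega^t,y))$ for $(t,y)\sim\omega$. Relabeling commutes with taking prefixes, so $P_{R_hs}=(R_h)_\#P_s$. Consequently, $(\widehat Mg)\circ R_h=\widehat M(g\circ R_h)$ on limit sites.

Let $\mathcal A_\infty$ be the space of restrictions of $\mathcal A$ to limit sites. It is closed, by (2) and the Tietze extension theorem. Let $h$ be continuous. The set of $g\in\mathcal A$ with $g\circ R_h\in\mathcal A_\infty$ contains the generators of $\mathcal A$ and is closed under all its operations, so it equals $\mathcal A$. Thus $R_h$ sends sites of equal type to sites of equal type.

Now let $s,s'$ be limit sites of equal type, and let $F\subset\mathcal T$ be Borel. Choose continuous $h_k:\mathcal T\to[0,1]$ converging to $\mathbf 1_F$ in $L^1(\pi_s+\pi_{s'}+\delta_{\tau(s)})$. Then $R_{h_k}s\to R_{\mathbf 1_F}s$, and likewise for $s'$. The two limits are binary sites of equal type, with frequencies $\pi_s(F)$ and $\pi_{s'}(F)$. Proposition 8 gives $\pi_s=\pi_{s'}$.

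**Step 5. Iterated averages recover the word.** For $g\in\mathcal A$, the function $(Ag)(s)=\int g\,dP_s$ is continuous. By Steps 3 and 4 it depends only on the type, so $Ag\in\mathcal A$.

For $\psi\in C(Q)$, regarded as a function of the current token, induction on $k$ gives
$$(A^{k+1}\psi)(\omega,x)=\int\psi(y)\,\frac{(\log 1/t)^k}{k!}\,d\omega(t,y).$$
The inductive step is Fubini's theorem with $\int_t^1(\log (r/t))^k\,dr/r=(\log 1/t)^{k+1}/(k+1)$.

Multiply by $\zeta^k$ and sum over $k$. This shows that the type determines $\int\psi(y)\,t^{-\zeta}d\omega$ for $|\zeta|<1$. The integral is holomorphic on $\operatorname{Re}\zeta<1$, so the type also determines $\int\psi(y)\,t^jd\omega$ for all integers $j\ge0$. These integrals determine $\omega$. Thus $\tau$ is injective, and Theorem 3 follows. ∎

## 4 Proof of Proposition 8: different roles of the three conditions

Without a mask, a token that cannot count may obtain the count from a token of the other letter. With a causal mask, those tokens saw different prefixes, so their counts are out of date. We handle this by splitting the visible types into an atomless part and an atomic part.

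1. By (D), the atomless part is determined by the type, and the atoms come from an initial time interval.
2. By (N), the word is stationary on that interval.
3. By (C), its frequency on that interval is determined by the type.

Fix a binary limit word $\omega$. Let $\beta(t)$ be the probability of the letter $1$ at time $t$. For $c\in\{0,1\}$, the curve $T_c(t)=\tau(\omega^t,c)$ is continuous on $(0,1]$. Put
$$\nu_t=\int_0^t\big[(1-\beta(r))\,\delta_{T_0(r)}+\beta(r)\,\delta_{T_1(r)}\big]\,dr,$$
so that $\pi_{(\omega^t,c)}=\nu_t/t$. We write $\nu^\circ$ for the atomless part of a measure $\nu$.

### 4.1 Detection determines the atomless part

**Lemma 9.** *If $\tau(s)=\tau(s')$, then $\pi_s^\circ=\pi_{s'}^\circ$.*

*Proof.* Remove from $\mathcal T$ the point $\tau(s)$ and the countably many atoms of $\pi_s$ and $\pi_{s'}$. Suppose that a Borel subset of what remains has masses $p>q$ under the two measures, in some order. By Lyapunov's theorem, it has a subset with masses $\theta p$ and $\theta q$ for every $\theta\in[0,1]$. So (3) gives $\kappa_{\theta p}=\kappa_{\theta q}$.

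Taking $\theta=1,\ q/p,\ (q/p)^2,\dots$ yields $\kappa_p=\kappa_{p(q/p)^k}$ for all $k\ge1$. By continuity, $\kappa_p=\kappa_0$, contrary to (D). ∎

**Lemma 10.** *There is $t_*\in[0,1]$ such that $\nu_{t_*}$ is purely atomic and $\nu_1-\nu_{t_*}$ is atomless.*

*Proof.* Let $t_*$ be the supremum of the $t\ge0$ for which $\nu_t^\circ=0$. The measures $\nu_t$ increase with $t$ and are continuous in total variation, so $\nu_{t_*}^\circ=0$.

Fix $t>t_*$. Since $\nu_t^\circ\ne0$, there is a closed set $F$ that avoids $T_0(t)$ and $T_1(t)$ and has $\nu_t^\circ(F)>0$. Both curves avoid $F$ near time $t$. Hence $\nu_r$ and $\nu_t$ have the same restriction to $F$ for $r$ near $t$, and
$$\pi^\circ_{(\omega^r,c)}(F)=\nu_t^\circ(F)/r .$$
This is strictly decreasing in $r$. By Lemma 9, $T_c(r)\ne T_c(t)$ for all $r\ne t$ near $t$.

Each level set of $T_c$ in $(t_*,1]$ therefore consists of isolated points and has Lebesgue measure zero. So $\nu_1-\nu_{t_*}$ has no atoms. ∎

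### 4.2 Without a plateau, the atomic part is stationary

**Lemma 11.** *The function $\beta$ is almost everywhere constant on $(0,t_*]$.*

*Proof.* The running frequency $\lambda(t)=t^{-1}\int_0^t\beta$ is locally Lipschitz, and $t\lambda'=\beta-\lambda$ almost everywhere. It suffices to show that $\lambda$ is constant on $(0,t_*]$. If it is not, then after exchanging the letters if necessary, $\lambda(t_1)<\lambda(t_2)$ for some $0<t_1<t_2\le t_*$.

Let $I=[\lambda(t_1),\lambda(t_2)]$. By (N), there are $M,a,b$ such that $h(p)=\kappa_{1-p}(M,a,b)$ is not constant on $I$. By (3), applied to the types with token $0$, the number $h(\lambda(t))$ is determined by $T_1(t)$. Hence the set
$$H=\{h(\lambda(t)): T_1(t)\text{ is an atom of }\nu_{t_*}\}$$
is countable. Let $E=I\setminus h^{-1}(H)$.

Since $\nu_{t_*}$ is purely atomic, $T_1(t)$ is an atom for almost every $t\le t_*$ with $\beta(t)>0$. At these times $\lambda(t)\notin E$. At almost every time with $\beta(t)=0$, we have $\lambda'(t)\le0$. The change of variables formula for Lipschitz functions now gives
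$$|E|=\int_{t_1}^{t_2}\mathbf 1_E(\lambda(t))\,\lambda'(t)\,dt\le0 .$$
So $E$ is null. Because $h$ is Lipschitz, $h(I)\subset H\cup h(E)$ is also null. But $h(I)$ is an interval of positive length, a contradiction. ∎

### 4.3 Counting determines the stationary part

Let $s=(\omega,c)$ and $s'=(\omega',c)$ be binary limit sites of equal type. By Lemma 9, $\pi_s^\circ=\pi_{s'}^\circ$. By Lemma 10 this measure has mass $1-t_*$, so the two words have the same $t_*$. The frequency of the letter $1$ is the mass of the types with token $1$. If $t_*=0$, we are therefore done.

Otherwise, by Lemma 11, the words begin with stationary segments, of frequencies $p$ and $q$. Write $S_e=\tau(s_{p,e})$ and $S_e'=\tau(s_{q,e})$ for $e\in\{0,1\}$. The atomic parts of $\pi_s$ and $\pi_{s'}$ are
$$t_*\big[(1-p)\delta_{S_0}+p\,\delta_{S_1}\big]\qquad\text{and}\qquad t_*\big[(1-q)\delta_{S'_0}+q\,\delta_{S'_1}\big].$$
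It remains to prove $p=q$. Suppose not. We claim that $S_e=S_e'$ for both letters $e$.

If $t_*=1$ and $e=c$, the claim is the hypothesis $\tau(s)=\tau(s')$. In the other cases, $\tau(s)\notin\{S_e,S_e'\}$. Indeed, either the tokens differ, or $t_*<1$ and Lemma 9 separates $s$ from the stationary sites.

Since $p\ne q$, the letter $e$ has positive frequency in one of the two segments. By symmetry, assume $\pi_s(\{S_e\})>0$. By (3) and (D), also $\pi_{s'}(\{S_e\})>0$. The only possible atom of $\pi_{s'}$ with token $e$ is $S_e'$. This proves the claim.

By (3), $S_0=S_0'$ gives $\kappa_p=\kappa_q$, and $S_1=S_1'$ gives $\kappa_{1-p}=\kappa_{1-q}$. This contradicts (C) and proves Proposition 8. ∎

### 4.4 Tightness of the conditions

The examples below have $m=1$.

**Bounded lengths do not decide the question.** Consider the cubic mixer
$$M(\alpha,z)=2\Big(\int(y-z)\,d\alpha\Big)^3-\int(y-z)^3\,d\alpha,\qquad \kappa_p=(2p^3-p)(b-a)^3 .$$
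Condition (D) fails at $p=1/\sqrt2$, so $M$ is not universal.

However, $\kappa_p=\kappa_q$ with $p\ne q$ requires $2(p^2+pq+q^2)=1$. This has no rational solution, since $2(i^2+ij+j^2)=k^2$ forces $k$, and then $i$ and $j$, to be even. By (3), $\tau$ is injective on the compact set of unmasked sites of length at most $N$. By Proposition 6 and the Tietze theorem, $M$ is uniformly universal on this set, for every $N$.

**The three conditions are independent.** The cubic mixer satisfies (N). It also satisfies (C), because a violation would require $p+q=1$ and $pq=1/2$.

For a Lipschitz function $\gamma$ with $\gamma(0)=0$, let
$$M_\gamma(\alpha,z)=\int_0^1\gamma\big(\alpha\{y:|y-z|>r\}\big)\,dr,\qquad\kappa_p=\gamma(p)\min\{|b-a|,1\}.$$
This is a mixer by dominated convergence. If $\gamma$ is positive on $(0,1]$, has no plateau, and satisfies $\gamma(1/4)=\gamma(3/4)$, then only (C) fails. If $\gamma$ is constant on $[0.1,0.2]$ and strictly increasing elsewhere, then only (N) fails. This last mixer is universal without a mask and is not universal with a causal mask.

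**Theorem 5 needs its hypotheses.** The determinant $\det\big(\int y^{i+j}d\alpha\big)_{i,j=0}^k$ is an analytic mixer that is not token-wise. It vanishes on all measures with at most $k$ support points. So $k_M$ cannot be bounded independently of $M$.

Without analyticity, no $k_M$ need exist. Take an open set $O\supset\mathbb Q$ of measure less than one, and let $\gamma(p)=|[0,p]\setminus O|$. Then $M_\gamma$ is not token-wise, but $\gamma$ is constant near every rational. Given any nonconstant sequence $X$, perturb its token frequencies slightly to obtain another empirical measure $\nu$ with the same support. Then $\gamma(\mu_X(E))=\gamma(\nu(E))$ for all $E$, so no network distinguishes the two contexts.

## 5 Discussion

### 5.1 Layers that pass the test

All three conditions hold as soon as one curve $p\mapsto\kappa_p(M,a,b)$ is strictly monotone. This is the case for each of the following mixers, whose curves are also smooth.

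- Normalized attention $\int K(z,y)v(y)\,d\alpha\big/\int K(z,y)\,d\alpha$, for any continuous $K>0$ and any nonconstant continuous $v$.
- Attention divided by the context length, $\int K(z,y)\,d\alpha$, for any continuous $K$ that depends on $y$. This includes sigmoid and ReLU attention.
- Log-mean-exp pooling, and the average attention used as a baseline by Yun et al. (2020a).

Each of these has exactly the approximation power of softmax attention, with or without a causal mask. In contrast, variance pooling violates (C), and a trimmed mean violates (D).

### 5.2 Convolutions

Convolutions are not functions of the empirical distribution, so they lie outside our class. A convolution can output the previous token. This function is not estimable: the sequences $0^n$ and $0^{n-2}10$ converge to the same limit site. By Claim 1, no network of the kind studied here approximates it at all lengths, in line with the sensitivity bound of Hahn (2020). Hybrids of convolution and attention, such as those tested by Yun et al. (2020a), thus reach functions that none of our mixers can.

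### 5.3 The cost in depth

Our theorems give no bounds on depth or on the size of the weights, and the depth can be large. Consider unmasked mixers of the form $\rho(z,\int K(y)\,d\alpha)$ with continuous $K:\mathbb R^m\to\mathbb R^r$, as in linear attention. Run a network with $L$ mixing layers on the uniform context $\mu_0$. It reads $rL$ integrals of continuous functions on $Q$.

By Carathéodory's theorem, some $\nu$ with at most $rL+1$ atoms has the same integrals. Layer by layer, it then produces the same outputs. A volume bound shows that its Wasserstein distance from $\mu_0$ is at least $c_d(rL+1)^{-1/d}$. Approximating $W_1(\mu,\mu_0)$ within $\epsilon$ therefore requires $L=\Omega(\epsilon^{-d}/r)$, at any width. This is a version of the pooling bottleneck studied by Wagstaff et al. (2022).

It remains open to classify universal mixers by the depth they need over all lengths. We also do not know whether Theorem 3 holds without the Lipschitz assumption, which is used only in Lemma 11.

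## A Proof of Claim 1

In the unmasked setting, compactness and the continuity of $P_s$ are immediate. For density, append $x$ to a long sequence whose empirical distribution is near $\mu$.

In the causal setting, $\mathcal W$ is closed in $\mathcal P([0,1]\times Q)$, and $\Omega$ is closed in $\mathcal W\times Q\times[0,1]$. The sites of length $n$ form an open and closed copy of $Q^n$, on which $P_s$ is continuous.

For density, cut $[0,1]$ into many equal intervals. For each interval, take a long block of tokens whose empirical distribution approximates the conditional token distribution of $\omega$ there. Use blocks of equal length, concatenate them, and append $x$.

For continuous $\psi$ on $[0,1]\times Q$,
$$\int\psi\,d\omega^t=\frac1t\int_{r\le t}\psi(r/t,y)\,d\omega(r,y).$$
This is continuous in $\omega$, because $\{r=t\}$ is null. For each $\eta>0$, it is also equicontinuous in $t\in[\eta,1]$ as $\omega$ varies. Thus $(\omega,t)\mapsto\omega^t$ is continuous for $t>0$.

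For a site $s$ with word $\omega$, we have $P_s=(\sigma_s)_\#\omega$. Here $\sigma_s(t,y)=(\omega^t,y,0)$ for a limit site, and $\sigma_s(t,y)=(\omega^{j/n},y,1/j)$ with $j=\lceil nt\rceil$ for a site of length $n$. Suppose $s_k$ converges to a limit site $s$. Then $\sigma_{s_k}\to\sigma_s$ uniformly on $[\eta,1]\times Q$, and $\sigma_s$ is continuous for $t>0$. The set $\{t<\eta\}$ has mass $\eta$ under every word. Hence $P_{s_k}\to P_s$.

In both settings it follows that $\widehat Mg$ is continuous for continuous $g$. Finally, $W_1(g_\#P_s,g'_\#P_s)\le\|g-g'\|_\infty$, and $M$ is uniformly continuous on each $\mathcal P(B)\times B$. So $\widehat M$ is continuous in the uniform norm. ∎

## B Proof of Corollary 4

Each output coordinate of a softmax head of any size is a mixer. By Claim 1, every causal Transformer therefore computes a continuous function on $\Omega$. The head (1) has smooth, strictly monotone two-letter curves for $a\ne b$, so Theorem 3 applies to it. It remains to show that $f$ extends continuously to $\Omega$ if and only if it is estimable. We may treat one output coordinate at a time.

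For continuous $F$ on $Q^k\times Q$, let $E_F$ be the expectation in the definition of estimability, defined on sites of length $n\ge k$. At a limit site $(\omega,x)$, define $E_F$ by drawing $k$ independent points from $\omega$, sorting them by time, and taking the expectation of $F(y_1,\dots,y_k;x)$.

This second formula is continuous in $(\omega,x)$, since ties in time have probability zero. Applied to $(\omega_X,x_n)$, it differs from the first by $O(k^2\|F\|_\infty/n)$. So $E_F$ is continuous on the limit sites together with the sites of length at least $k$.

If $f$ is estimable, use $f$ at lengths below $k$ and $E_F$ elsewhere. This gives continuous functions on $\Omega$ that converge uniformly to $f$ on the dense set of finite sites. Hence $f$ extends continuously.

Conversely, on limit sites the functions $E_F$ form an algebra containing the constants, because a sample of size $k+l$ can be split at random into independent samples of sizes $k$ and $l$. They separate points, since $F=\psi(y_k)$ gives $k\int t^{k-1}\psi(y)\,d\omega$ and $F$ may also depend on $x$.

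By the Stone–Weierstrass theorem, a continuous $f$ is within $\epsilon/2$ of some $E_F$ on the limit sites. By compactness, it is within $\epsilon$ at all lengths at least some $n_0\ge k$. Averaging $F$ over the $k$-subsequences of a sample of size $n_0$ gives the required estimator, with $n_0$ in place of $k$. ∎

## C Proof of Theorem 5

By Proposition 6 and the Tietze theorem, it suffices to prove that $\tau$ is injective on $\mathcal K\times Q$. Suppose $\tau(\mu,x)=\tau(\nu,x)$ with $\mu,\nu\in\mathcal K$. The token is a continuous function of the type, so Lemma 7 gives
$$M(\varphi_\#\mu,\varphi(x))=M(\varphi_\#\nu,\varphi(x))\tag{4}$$
for every Borel $\varphi:Q\to\mathbb R^m$ with finitely many values. We show that $\mu=\nu$.

### C.1 Atomless contexts

Suppose $p=\mu(E)\ne q=\nu(E)$ for a Borel set $E$. Fix $z$ and finitely supported $\alpha_0,\alpha_1$. Put $\alpha_u=(1-u)\alpha_0+u\alpha_1$ and $h(u)=M(\alpha_u,z)$.

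Let $u,v\in[0,1]$. By Lyapunov's theorem, we can label $E$ in the proportions $\alpha_u$ and its complement in the proportions $\alpha_v$, for $\mu$ and $\nu$ at once. Give the null set $\{x\}$ the label $z$. Then (4) reads
$$h\big(pu+(1-p)v\big)=h\big(qu+(1-q)v\big).$$
The linear map from $(u,v)$ to this pair of arguments is invertible and fixes the diagonal. So $h$ is locally constant on $(0,1)$, and by continuity it is constant on $[0,1]$.

Thus $M(\alpha_0,z)=M(\alpha_1,z)$. Finitely supported measures are dense, so $M$ is token-wise, a contradiction.

### C.2 Analytic mixers

For finitely supported $\alpha$, let $\alpha^{(t)}$ be its image under $y\mapsto ty$. The function $t\mapsto M(\alpha^{(t)},tz)$ is analytic on $\mathbb R$. By the chain rule, its Taylor coefficients at $0$ are polynomials in $z$ and the moments of $\alpha$.

Since $M$ is not token-wise, there is a point $z$ at which one of these coefficients, say $G(\alpha)$, is not constant in $\alpha$. Write $G$ as a polynomial in the moments $\int(y-z)^\xi\,d\alpha$, where $\xi$ ranges over nonzero multi-indices. Let $\ell\ge1$ be its degree in these moments, and set $k_M=\ell+2$.

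Consider
$$\alpha=\Big(1-\sum_{i=1}^\ell p_i\Big)\delta_z+\sum_{i=1}^\ell p_i\,\delta_{z+y_i},$$
whose moments about $z$ are $\sum_ip_iy_i^\xi$. Expand $G(\alpha)$ as a polynomial in $y_1,\dots,y_\ell$. A monomial involving every $y_i$ can only arise from a product of $\ell$ moments, each contributing a different index $i$. These monomials therefore sum to
$$p_1\cdots p_\ell\;H(y_1,\dots,y_\ell),$$
where $H$ does not depend on the $p_i$. Different products of $\ell$ moments give disjoint, nonempty sets of such monomials, so $H\ne0$.

Let $E_1,\dots,E_\ell$ be disjoint Borel subsets of $Q\setminus\{x\}$. Let $\varphi$ equal $z+y_i$ on $E_i$ and $z$ elsewhere. Applying (4) to $t\varphi$ and comparing Taylor coefficients gives $G(\varphi_\#\mu)=G(\varphi_\#\nu)$ for all $y_1,\dots,y_\ell$. Hence
$$\prod_{i=1}^\ell\mu(E_i)=\prod_{i=1}^\ell\nu(E_i).\tag{5}$$

The measure $\mu$ has at least $\ell+1$ support points other than $x$. So $Q\setminus\{x\}$ has a partition into Borel sets $B_0,\dots,B_\ell$ of positive $\mu$-mass. By (5), any $\ell$ of the ratios $\nu(B_i)/\mu(B_i)$ have product one. All the ratios are therefore equal to one.

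For a Borel set $E\subset B_i$, apply (5) to $E$ and $\ell-1$ of the other parts. This gives $\mu(E)=\nu(E)$. The two probability measures thus agree on $Q\setminus\{x\}$, so they are equal. ∎
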